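# THE EXACT SPIKE COST OF COMPRESSED SENSING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Spiking versions of ISTA and learned ISTA pay for computation by the spike, but their analyses bound only the activity of particular neurons. We determine how many spikes sparse recovery requires. The setting is an $s$-sparse random signal observed through $m$ Gaussian measurements in the proportional limit. The network has the synapses of ISTA, and its neurons may use arbitrary memory, temporal codes and real-valued spikes. Whenever approximate message passing can recover the signal, the fewest spikes that achieve mean squared error $\epsilon$ is
$$(1+o(1))\,\frac{s\log(1/\epsilon)}{\Lambda(m/s)},$$
where $\Lambda$ solves an explicit scalar equation. Signed integrate-and-fire neurons with a decaying threshold attain this minimum using binary spikes. Since $\Lambda(\alpha)>\log\alpha$, they send fewer binary spikes than the best layered network sends real numbers, by a factor of $3.9$ when $m=2s$. In the sparse limit, learning the weights as polynomials of the Gram matrix does not improve the constant. The proof reduces the network exactly to one neuron observing a Brownian motion and then solves an optimal stopping problem.

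## 1 INTRODUCTION

Iterative methods for compressed sensing alternate a linear step with a coordinatewise nonlinearity. Learned ISTA (LISTA) trains a fixed number of such steps (Gregor & LeCun, 2010). Most of the arithmetic lies in the linear step, where each transmitted coefficient multiplies a column of a dense matrix.

A spiking network touches that column only when the corresponding neuron fires. Anonymous (2027) convert LISTA into a spiking network, S-LISTA, using signed integrate-and-fire units. Their spiking error decays like $1/T$ with $T$ timesteps per layer, and they show that S-LISTA needs at most $T$ times as many additions as LISTA needs multiply–accumulates. They also note that a better order in $T$ would take another temporal code or other neuron parameters.

This leaves three questions. How few spikes suffice when the neuron and the code can be chosen freely? Which neuron is best? Does the best spiking network perform fewer operations than the best layered network?

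We answer these questions for Gaussian sensing in high dimension. Our contributions are the following. First, we find the minimum number of spikes, including its leading constant, over all neuron models. Second, we show that signed integrate-and-fire neurons attain it. Third, we prove that this minimum is strictly below the activation count of every layered network with the same synapses. Finally, we extend the lower bound to learned weights that are polynomials of the Gram matrix.

## 2 RELATED WORK

**Spiking networks for sparse recovery.** Hu et al. (2012) and Tang et al. (2017) prove convergence of spiking dynamics for sparse coding. Chou et al. (2019) obtain rates polynomial in the inverse accuracy and ask whether spike timing can do better. Fang et al. (2026) bound the error and firing rate of a spike-driven LISTA. None of these works gives a lower bound on the spike count over all neuron models. Firing when a tracking error crosses a threshold is the principle of Boerlin et al. (2013), and geometrically decaying spike sizes appear in Stöckl & Maass (2021).

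**Unfolding and message passing.** Chen et al. (2018) and Liu et al. (2019) prove linear convergence of LISTA variants. Approximate message passing (AMP) has an exact high-dimensional analysis (Donoho et al., 2009). Bayes AMP is the best first-order method for a given number of iterations (Celentano et al., 2020; Montanari & Wu, 2022), and our scalar reduction adapts the orthogonalization argument of the latter paper. That theory charges for whole matrix–vector products, whereas we charge for individual nonzero entries. Çakmak et al. (2022) and Rossetti et al. (2024) analyze prescribed partial-update schedules, and the latter find that round-robin updates can beat parallel ones. Zhu et al. (2016) optimize the bit rates of distributed AMP.

**Event-triggered sampling.** Åström & Bernhardsson (2002) show that threshold sampling of a diffusion beats periodic sampling. Hajek et al. (2008) and Lipsa & Martins (2011) prove optimality of symmetric thresholds by majorization, and Lemma 1 uses their method. Guo & Kostina (2020) show that one sign bit per sample suffices. In those works the source is given externally. Here the network generates it, because each neuron's observations improve only as fast as the other neurons' spikes cancel interference.

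## 3 METHOD

**Notation.** Logarithms are natural. Bold letters denote vectors and matrices, and $\|\cdot\|_0$ counts nonzero entries. The variables $\xi,\xi_1,\xi_2,\dots$ are standard Gaussian.

### 3.1 MOTIVATION

We observe $\mathbf y=\mathbf G\mathbf c^\star+\sigma\mathbf n$. The matrix $\mathbf G\in\mathbb R^{m\times D}$ has i.i.d. $\mathcal N(0,1/m)$ entries, $\mathbf n$ is standard Gaussian, and $m/D\to\delta\in(0,\infty)$. The entries of $\mathbf c^\star$ are i.i.d. copies of a variable $X$, which has law $\nu$ with probability $\rho\in(0,1]$ and is zero otherwise. The law $\nu$ is sub-Gaussian and has a bounded density. The matrix, signal and noise are independent.

Write $s=\|\mathbf c^\star\|_0$. The number of measurements per nonzero is $\alpha:=\delta/\rho$, and we assume $\alpha>1$ throughout.

Let $\operatorname{mmse}(v)$ be the least mean squared error for estimating $X$ from $X+\sqrt v\,\xi$. For $\sigma=0$, Bayes AMP drives its error to zero exactly when
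$$\operatorname{mmse}(v)<\delta v\qquad\text{for all }v>0. \tag{1}$$
This holds throughout the interior of the region where $\ell_1$ minimization succeeds (Donoho et al., 2009). If it fails, no network considered below can reach arbitrarily small error (Appendix A.3).

### 3.2 EVENT-DRIVEN NETWORKS

**Network class.** There is one neuron per coefficient. Starting from $\mathbf c^{(0)}=\mathbf 0$, a *network* runs for $T$ timesteps:
$$\mathbf h^{(t)}=\mathbf G^\top(\mathbf y-\mathbf G\mathbf c^{(t)}),\qquad z_i^{(t+1)}=f_{t+1}\big(h_i^{(0)},\dots,h_i^{(t)},\omega_i\big),\qquad \mathbf c^{(t+1)}=\mathbf c^{(t)}+\mathbf z^{(t+1)}. \tag{2}$$
It then outputs $\hat c_i=f_{\rm out}(h_i^{(0)},\dots,h_i^{(T)},\omega_i)$. The $\omega_i$ are independent finite-dimensional Gaussian seeds. The rules $f_t$ and $f_{\rm out}$ are arbitrary polynomially bounded Borel functions. The rules and $T$ do not depend on $D$ or $\mathbf G$.

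A *spike* is a nonzero entry of some $\mathbf z^{(t)}$. A network is *binary* if at each timestep all entries of $\mathbf z^{(t)}$ lie in $\{0,\pm a_t\}$ for a predetermined $a_t$.

The class contains ISTA, FISTA, AMP and the discrete-time spiking locally competitive algorithm. It also contains S-LISTA with per-layer scales and weights tied to $\mathbf G$, the tying used in the image models of Anonymous (2027). To see this, send the spike train of a layer over consecutive timesteps and take differences of the currents $\mathbf h^{(t)}$.

**Spike cost.** By Proposition A.1, the limits
$$\mathrm{Err}=\lim_{D\to\infty}\frac{\|\hat{\mathbf c}-\mathbf c^\star\|_2^2}{D},\qquad \mathrm{Spk}=\lim_{D\to\infty}\frac1s\sum_{t=1}^T\|\mathbf z^{(t)}\|_0$$
exist almost surely and are deterministic. Let $N^\star(\epsilon)$ be the infimum of $\mathrm{Spk}$ over all networks, of any length $T$, with $\mathrm{Err}\le\epsilon$.

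**Signed integrate-and-fire tracking.** Proposition A.1 also shows that a neuron can form samples $R(w)$ of its own coefficient in Gaussian noise of variance $w$. It does so by linearly filtering its currents, its past spikes and its seed. A level $w$ is available once the network has cancelled enough interference.

After a start-up of fixed length, our network runs in stages $k=0,1,\dots$ at the levels $w_k=w_0e^{-k\Delta}$. Each neuron keeps the sum $\hat X$ of its spikes since stage $0$ and follows two rules.

1. It sleeps until the first stage at which $|R(w_k)|>d_k\sqrt{w_k}$, where $d_k=2\sqrt{\log(1/w_k)}$. From that stage on it stays awake.
2. When awake, its membrane potential is $R(w_k)-\hat X$. At each timestep of stage $k$ in which this potential has magnitude at least $\theta\sqrt{w_k}$, it emits a spike of the same sign and of size $\theta\sqrt{w_k}$.

Adding the spike to $\hat X$ resets the potential by subtraction. The output is $\hat X$.

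### 3.3 THEORETICAL ANALYSIS

We state the results here and prove them in Appendix A.

**The optimal spike count.** Define
$$\varphi(w):=2\int_0^1\frac{1-e^{-w(1-x^2)/2}}{1-x^2}\,dx=\sum_{k\ge0}\frac{(-1)^k\,w^{k+1}}{(k+1)\,(2k+1)!!}. \tag{3}$$
We have $\varphi(0)=0$, and $\varphi'(w)=\int_0^1e^{-w(1-x^2)/2}dx$ decreases strictly from $1$ to $0$. Hence for each $\alpha>1$ the equation
$$\Lambda=\varphi(\alpha\Lambda) \tag{4}$$
has a unique positive solution $\Lambda(\alpha)$, which is continuous and increasing in $\alpha$.

**Theorem 3.1 (Exact spike cost).** *Assume (1), and let $\epsilon\to0$ with $\sigma^2=o(\epsilon)$, for example $\sigma=0$. Then*
$$\frac{N^\star(\epsilon)}{\log(1/\epsilon)}\longrightarrow\frac1{\Lambda(\alpha)}. \tag{5}$$
*Moreover, for each $\eta>0$ and all small $\epsilon$, a binary signed integrate-and-fire network achieves $\mathrm{Err}\le\epsilon$ and $\mathrm{Spk}\le(1+\eta)\log(1/\epsilon)/\Lambda(\alpha)$ in $O(\log^{3/2}(1/\epsilon))$ timesteps.*

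The constant has a simple interpretation. On the time scale $\tau=\log(1/w)$, the membrane potential divided by $\sqrt w$ is an unstable Ornstein–Uhlenbeck process. Recovery continues only while the mean square of this process over the support is at most $\alpha-1$. The cheapest way to meet that constraint is to fire at $\pm\theta$ with $\theta^2=\alpha\Lambda$, and $\Lambda$ is then the mean time between spikes. A continuous path has a known value when it first reaches a threshold, so a real-valued spike has nothing to add to the sign.

**Comparison with layered networks.** Call a network *layered* if it sends on average at least $s$ nonzero values per timestep, that is, $\mathrm{Spk}\ge T$. This is the cost of passing an estimate of every nonzero coefficient to each layer, with all zeros skipped.

**Theorem 3.2 (Advantage of event-driven computation).** *Every layered network with $\mathrm{Err}\le\epsilon$ has $\mathrm{Spk}\ge(1-o(1))\log(1/\epsilon)/\log\alpha$. For every $\alpha>1$ we have $\Lambda(\alpha)>\log\alpha$. Furthermore,*
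$$\lim_{\alpha\downarrow1}\frac{\Lambda(\alpha)}{\log\alpha}=6,\qquad \Lambda(\alpha)=\log\alpha+\log\log\alpha+O(1)\quad(\alpha\to\infty).$$

The first assertion is the iteration bound of Celentano et al. (2020) in our setting.

**Learned weights.** Now allow any number of *free linear steps*. In such a step every neuron sends the same fixed linear combination of its earlier currents and outputs, and these values are not counted as spikes. Free steps can apply any polynomial of $\mathbf G^\top\mathbf G$ to any earlier current or spike vector. They therefore implement all LISTA weights $\mathbf W^{(k)}=p_k(\mathbf G\mathbf G^\top)\mathbf G$ with arbitrary polynomials $p_k$. For $\delta<1$ these approximate the whitened weights $(\mathbf G\mathbf G^\top)^{-1}\mathbf G$ to any precision. Let $N^\star_{\rm lin}(\epsilon)\le N^\star(\epsilon)$ be the minimum spike cost in this larger class.

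**Theorem 3.3 (Learned weights).** *Let $\rho\le1/2$ and $L>0$, and set $\alpha_L:=1+\big(\sqrt{\alpha-1}+10\sqrt{\delta e^L}\big)^2$. Then*
$$\liminf_{\epsilon\to0}\frac{N^\star_{\rm lin}(\epsilon)}{\log(1/\epsilon)}\ge\min\left\{\frac1{\Lambda(\alpha_L)}-\frac1L,\ \frac1{4\rho L}\right\}. \tag{6}$$
*If $\rho\to0$ with $\alpha\ge2$ and $\log\alpha=o(\log(1/\rho))$, the choice $L=\frac12\log(1/\rho)$ makes the right side $(1-o(1))/\Lambda(\alpha)$.*

The last case includes the usual regime $m\asymp s\log(D/s)$. There, under (1), tied weights are asymptotically as good as any learned weights of this form.

**Energy interpretation.** With $\mathbf G^\top\mathbf G$ stored, both kinds of network first form $\mathbf G^\top\mathbf y$. A binary spike then costs $D$ additions, and a real activation costs $D$ multiply–accumulates. At fixed $\epsilon$, all work inside our neurons totals $O(D)$, which is negligible beside synaptic work of order $D^2$. The number of additions $N_{\rm AC}$ of the best binary network and the number of multiply–accumulates $N_{\rm MAC}$ of any layered network of the same accuracy therefore satisfy
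$$N_{\rm AC}\le\left(\frac{\log\alpha}{\Lambda(\alpha)}+o(1)\right)N_{\rm MAC}.$$
The factor is below one, even before an addition is credited with being cheaper than a multiplication.

## 4 NUMERICAL VALUES

Table 1 evaluates (3) and (4). It reports asymptotic constants, not simulations.

*Table 1: Error reduction from one binary spike per nonzero coefficient and from one real-valued layer.*

| $m/s$ | $\Lambda$ | Threshold $\theta$ | Per spike | Per layer | $\Lambda/\log\alpha$ |
|---|---|---|---|---|---|
| 1.5 | 1.86 | 1.67 | 8.1 dB | 1.8 dB | 4.6 |
| 2 | 2.69 | 2.32 | 11.7 dB | 3.0 dB | 3.9 |
| 4 | 3.96 | 3.98 | 17.2 dB | 6.0 dB | 2.9 |
| 10 | 5.20 | 7.21 | 22.6 dB | 10.0 dB | 2.3 |
| 20 | 6.06 | 11.0 | 26.3 dB | 13.0 dB | 2.0 |

## 5 CONCLUSION

For Gaussian compressed sensing with ISTA synapses, each spike per nonzero coefficient can reduce the error asymptotically by the factor $e^{\Lambda(m/s)}$. No neuron model or temporal code does better, and signed integrate-and-fire neurons reach this rate.

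The result takes $D\to\infty$ before $\epsilon\to0$. It does not cover codes whose number of timesteps grows with the dimension, and the start-up cost may matter at moderate accuracy. Unstructured learned weights and learned sensing matrices are outside the lower bound. For polynomial weights, the exact constant at fixed $\rho$ remains open.

## A PROOFS FOR THE THEORETICAL ANALYSIS

We use four known results.

**(F1) Master theorem** (Yang, 2020, Theorem 2.10, and Appendix F for rectangular matrices). Fix a finite program that starts from vectors with i.i.d. Gaussian entries and applies $\mathbf G$, $\mathbf G^\top$ and coordinatewise polynomially bounded maps, which need not be continuous. Each vector $\mathbf u$ of the program has a scalar variable $[\mathbf u]$. Coordinate averages of polynomially bounded functions of the vectors converge almost surely to the corresponding expectations. Coordinatewise maps act directly on the scalar variables, and
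$$[\mathbf G\mathbf u]=g_{\mathbf u}+\frac1\delta\sum_{\mathbf q}[\mathbf q]\,\mathbb E\frac{\partial[\mathbf u]}{\partial g'_{\mathbf q}},\qquad [\mathbf G^\top\mathbf q]=g'_{\mathbf q}+\sum_{\mathbf u}[\mathbf u]\,\mathbb E\frac{\partial[\mathbf q]}{\partial g_{\mathbf u}}.$$
The sums run over earlier products. The families $(g_{\mathbf u})$ and $(g'_{\mathbf q})$ are centered Gaussian, with covariances $\delta^{-1}\mathbb E([\mathbf u][\tilde{\mathbf u}])$ and $\mathbb E([\mathbf q][\tilde{\mathbf q}])$. They are independent of each other and of the initial variables. Expected derivatives of nonsmooth functions are defined by Stein's identity.

**(F2) Small-noise estimation** (Wu & Verdú, 2011). Let $\operatorname{mmse}_\nu$ be the function $\operatorname{mmse}$ for $X\sim\nu$. Since $\nu$ has a density, $\operatorname{mmse}_\nu(v)/v\to1$ as $v\to0$.

**(F3) Innovations** (Liptser & Shiryaev, 2001, Chapter 7). Let $Y(\lambda)$ equal $\lambda X$ plus an independent standard Brownian motion, with $\mathbb EX^2<\infty$. Then $Y(\lambda)-\int_0^\lambda\mathbb E[X\mid Y|_{[0,\lambda']}]\,d\lambda'$ is a Brownian motion in the filtration of $Y$.

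**(F4) Riesz rearrangement** (Lieb & Loss, 2001, Theorem 3.7). For nonnegative integrable $f,p,g$ on $\mathbb R$, the integral $\iint f(x)p(x-u)g(u)\,dx\,du$ does not decrease when each function is replaced by its symmetric decreasing rearrangement.

### A.1 REDUCTION TO ONE NEURON

Let $\beta$ be a standard Brownian motion and $\omega$ a finite-dimensional Gaussian seed, with $X,\beta,\omega$ independent. Put $R(v):=X+\beta(v)$. For square-integrable variables $Z_1,\dots,Z_T$, define
$$v_t:=\sigma^2+\frac1\delta\operatorname{dist}^2_{L^2}\big(X,\operatorname{span}(Z_1,\dots,Z_t)\big),\qquad 0\le t\le T. \tag{7}$$
We call $(Z_1,\dots,Z_T,\hat X)$ a *scalar scheme* if two conditions hold. Each $Z_{t+1}$ is a polynomially bounded function of $\omega$ and finitely many values $R(v)$ with $v\ge v_t$. The output $\hat X$ is such a function with $v\ge v_T$.

**Proposition A.1 (Networks are scalar schemes).** *Every network has a scalar scheme of the same length with*
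$$\mathrm{Err}=\mathbb E(X-\hat X)^2,\qquad \mathrm{Spk}=\frac1\rho\sum_t\mathbb P(Z_t\ne0). \tag{8}$$
*Conversely, every scalar scheme is realized by a network satisfying (8). Its neurons apply the rules of the scheme to linear combinations of their currents, past spikes and seeds.*

*Proof.* The quantile transform writes $X$ as a polynomially bounded function of a Gaussian. So (F1) applies to the program
$$\mathbf e_t=\mathbf c^\star-\mathbf c^{(t)},\qquad \mathbf q_t=\mathbf G\mathbf e_t+\sigma\mathbf n,\qquad \mathbf h^{(t)}=\mathbf G^\top\mathbf q_t.$$
Write $Z_t,C_t,E_t,Q_t,H_t$ for the scalar variables. Then (8) follows from (F1) and $s/D\to\rho$.

The first rule in (F1) gives $Q_t=g_{\mathbf e_t}+\sigma[\mathbf n]+\sum_{r<t}b_{tr}Q_r$ with deterministic $b_{tr}$. Hence $Q_t=\sum_{r\le t}A_{tr}(g_{\mathbf e_r}+\sigma[\mathbf n])$ for a unit lower triangular matrix $A$, whose row $t$ depends only on $f_1,\dots,f_t$. The second rule gives $H=g'+AE$. Setting $W=A^{-1}g'$, we obtain
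$$C_t+(A^{-1}H)_t=X+W_t,\qquad \mathbb E\,W_rW_t=\sigma^2+\delta^{-1}\mathbb E\,E_rE_t. \tag{9}$$
The vector $W$ is centered Gaussian and independent of $(X,\omega)$. Given its own spikes, a neuron can therefore pass linearly between its currents and the variables $X+W_r$, $r\le t$.

Let $\overline W_t$ have the least variance among the combinations $\sum_{r\le t}a_rW_r$ with $\sum_ra_r=1$. By (9), this variance is $\sigma^2+\delta^{-1}\min\mathbb E(X-\sum_r a_rC_r)^2$. Since $C_0=0$, the constraint on the $a_r$ is immaterial, and the variance equals $v_t$.

By minimality, $\overline W_t$ is orthogonal to every combination of $W_0,\dots,W_t$ whose coefficients sum to zero. Thus $\mathbb E\,\overline W_r\overline W_t=\min(v_r,v_t)$. Interpolating with independent Brownian bridges, we may assume $\overline W_t=\beta(v_t)$.

Subtract from $W_r-\overline W_r$ its projection on the increments $\overline W_q-\overline W_{q+1}$, $q<r$, and call the remainder $\zeta_r$. It is orthogonal to those increments. Its coefficients sum to zero, so it is also orthogonal to $\overline W_t$ for $t\ge r$. Hence the vector $\zeta$ is independent of $(X,\beta,\omega)$, and we append it to the seed. Now
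$$X+W_r\in\operatorname{span}\big(R(v_0),\dots,R(v_r),\zeta_r\big). \tag{10}$$
By (9), (10) and induction on $t$, the network is a scalar scheme.

Conversely, take a scheme and suppose that $f_1,\dots,f_t$ already reproduce its first $t$ steps. The network then has the same $v_t$ as the scheme, and by (9) a neuron can compute $X+\overline W_t$. To obtain $R(v)$ at a new level $v\ge v_t$, it uses a fresh seed coordinate to sample the Brownian bridge between the nearest levels at which it already holds values. If there is no higher level, it adds an independent increment instead. This operation is linear and does not involve $X$. By the Markov property, all sampled values and all the variables $X+\overline W_r$, including later ones, have the joint law of $R$ at their levels. Applying the next rule of the scheme defines $f_{t+1}$, and finally $f_{\rm out}$. □

### A.2 THE STOPPING INEQUALITY

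Let $B$ be a Brownian motion in some filtration, and let
$$dO_\tau=\tfrac12O_\tau\,d\tau+dB_\tau,\qquad O_0=0.$$
Its generator is $\mathcal Lf=\frac12f''+\frac u2f'$. The function $\psi(u):=\varphi(u^2)$ has derivative $2e^{-u^2/2}\int_0^ue^{x^2/2}dx$. Therefore
$$\mathcal L\psi=1,\qquad \mathcal L(u^2)=1+u^2. \tag{11}$$

A neuron's decoded value may move between spikes, so that silence carries information. The next lemma allows for this through the path $b$.

**Lemma 1 (Value of one spike).** *Let $\alpha>1$, $\Lambda=\Lambda(\alpha)$ and $\kappa=1/\varphi'(\alpha\Lambda)$. Then $\kappa>\alpha$. For every stopping time $S\le L<\infty$ and every deterministic, bounded, piecewise continuous path $b$,*
$$\mathbb E\int_0^S\big(\kappa-1-(O_\tau-b(\tau))^2\big)\,d\tau\le(\kappa-\alpha)\Lambda. \tag{12}$$

*Proof.* Strict concavity gives $\varphi'(\alpha\Lambda)<\varphi(\alpha\Lambda)/(\alpha\Lambda)=1/\alpha$, so $\kappa>\alpha$.

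Suppose first that $b=0$. By (11), the left side of (12) equals $\mathbb E[\kappa\varphi(O_S^2)-O_S^2]$. The concave function $\kappa\varphi(w)-w$ is maximized at $w=\alpha\Lambda$, where it equals $(\kappa-\alpha)\Lambda$.

For general $b$, put $\Delta=L/n$ and replace the integral by the Riemann sum over $k\Delta<S$. By dominated convergence, the expected difference tends to zero as $n\to\infty$, uniformly in $S$. Define
$$Pf(u)=\mathbb Ef\big(e^{\Delta/2}u+\sqrt{e^\Delta-1}\,\xi\big),$$
$$\Gamma_n=0,\qquad \Gamma_k(u)=\Big[\Delta\big(\kappa-1-(u-b(k\Delta))^2\big)+P\Gamma_{k+1}(u)\Big]_+.$$
By backward induction, the largest expected Riemann sum is $\Gamma_0(0)$. Let $\Gamma_k^\circ$ be the same functions for $b=0$. All these functions are nonnegative, continuous and compactly supported, and the $\Gamma_k^\circ$ are symmetric decreasing. It suffices to prove $\Gamma_0(0)\le\Gamma_0^\circ(0)$.

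For a set $I$ of finite measure, let $I^*$ be the centered interval of the same measure. Write $f\prec f^\circ$ if $\int_If\le\int_{I^*}f^\circ$ for all $I$.

The operator $P$ preserves this relation. Indeed, with $p$ the density of $\sqrt{e^\Delta-1}\,\xi$,
$$\int_IPf=e^{-\Delta/2}\int f\cdot\big(p*\mathbf 1_{e^{\Delta/2}I}\big).$$
By (F4), this does not decrease when $I$ and $f$ are replaced by $I^*$ and the rearrangement $f^*$. The convolution is then symmetric decreasing, hence a mixture of indicators of centered intervals. So replacing $f^*$ by $f^\circ$ does not decrease it either.

Now assume $\Gamma_{k+1}\prec\Gamma_{k+1}^\circ$, and let $J=I\cap\{\Gamma_k>0\}$. Since $\int_J(u-b)^2du\ge\int_{J^*}u^2du$ for every real $b$,
$$\int_I\Gamma_k\le\int_{J^*}\Big(\Delta(\kappa-1-u^2)+P\Gamma_{k+1}^\circ(u)\Big)du\le\int_{I^*}\Gamma_k^\circ.$$
Hence $\Gamma_0\prec\Gamma_0^\circ$. Shrinking $I$ to the origin finishes the proof. □

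### A.3 PROOF OF THE LOWER BOUND

Write $R_\tau=R(e^{-\tau})$, and let $\mathcal F_\tau$ be generated by the seed and $(R_{\tau'})_{\tau'\le\tau}$. Let $\mathbb P_1$ and $\mathbb E_1$ denote conditioning on $X\ne0$, and let $\|\cdot\|$ be the norm of $L^2(\mathbb P_1)$.

Set $M_\tau=\mathbb E_1[X\mid\mathcal F_\tau]$. Since $R_\tau$ is sufficient for $X$, (F2) and the Pythagorean identity give
$$e^\tau\|X-M_\tau\|^2\to1,\qquad e^\tau\|R_\tau-M_\tau\|^2\to0\qquad(\tau\to\infty). \tag{13}$$
By time inversion, $Y(\lambda):=\lambda R(1/\lambda)$ is $\lambda X$ plus a Brownian motion. Applying (F3) and substituting $\lambda=e^\tau$, we get
$$dR_\tau=(M_\tau-R_\tau)\,d\tau+e^{-\tau/2}\,dB_\tau, \tag{14}$$
where $B$ is an $(\mathcal F_\tau)$-Brownian motion under $\mathbb P_1$.

A *tracker* on $[a,a+L)$ is a process of the form
$$\overline X_\tau=F_\tau+\sum_{j:\,t_j\le\tau}c_j(\tau)J_j. \tag{15}$$
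Here the $t_j\in(a,a+L)$ are finitely many deterministic times, and $J_j$ is $\mathcal F_{t_j}$-measurable. The path $F$ is $\mathcal F_a$-measurable, the $c_j$ are deterministic, and both are step functions of $\tau$. The tracker's spike count is $N=\#\{j:J_j\ne0\}$.

**Lemma 2 (Cost of tracking).** *Fix $\alpha>1$ and $L>0$, and let $a\to\infty$. If a tracker satisfies $e^{\tau/2}\|R_\tau-\overline X_\tau\|\le\sqrt{\alpha-1}+o(1)$ uniformly on $[a,a+L)$, then*
$$\mathbb E_1N\ge L/\Lambda(\alpha)-1-o(1).$$

*Proof.* Put
$$\widetilde R_\tau=R_a+\int_a^\tau e^{-\tau'/2}dB_{\tau'},\qquad U_\tau=e^{\tau/2}(\widetilde R_\tau-\overline X_\tau).$$
By (13) and (14), $e^{\tau/2}\|\widetilde R_\tau-R_\tau\|=o(1)$ on the block. Hence $\mathbb E_1U_\tau^2\le\alpha-1+o(1)$.

The spike times cut the block into at most $N+1$ intervals, whose endpoints are stopping times with finitely many values. On such an interval $[S,S')$,
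$$U_\tau=\int_S^\tau e^{(\tau-\tau')/2}\,dB_{\tau'}-b(\tau),$$
where (15) shows that the whole path $b$ is $\mathcal F_S$-measurable. The integral is a copy of $O$ started at time $S$. Apply Lemma 1 conditionally on $\mathcal F_S$, on the event $S<a+L$, and sum over the intervals. This gives
$$(\kappa-\alpha-o(1))L\le\mathbb E_1\int_a^{a+L}(\kappa-1-U_\tau^2)\,d\tau\le(\kappa-\alpha)\,\Lambda(\alpha)\,(\mathbb E_1N+1).$$
Divide by $(\kappa-\alpha)\Lambda(\alpha)$. □

*Proof of the lower bound in Theorem 3.1.* Take a scalar scheme with $\mathrm{Err}\le\epsilon$. Sufficiency of $R(v)$ gives
$$\delta v_{t+1}\ge\operatorname{mmse}(v_t),\qquad \epsilon\ge\operatorname{mmse}(v_T)\ge\rho\operatorname{mmse}_\nu(v_T). \tag{16}$$
In particular every $v_t$ is positive. Set $\tau_t=\log(1/v_t)$. For small $\epsilon$, (F2) and monotonicity give $v_T\le2\epsilon/\rho$, so $\tau_T\ge\log(1/\epsilon)-O(1)$.

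Assign the time $\tau_{t-1}$ to $Z_t$, which is $\mathcal F_{\tau_{t-1}}$-measurable. For $\tau\in[\tau_{t-1},\tau_t)$, let $\overline X_\tau$ be the $L^2(\mathbb P)$ projection of $X$ on $\operatorname{span}(Z_1,\dots,Z_t)$. For $\tau<\tau_0$, let it be zero. This process is a tracker on every block ending before $\tau_T$. By (7),
$$\mathbb E(X-\overline X_\tau)^2\le\delta e^{-\tau}\qquad\text{for all }\tau<\tau_T. \tag{17}$$
Conditioning on $X\ne0$ gives
$$\|X-M_\tau\|^2+\|M_\tau-\overline X_\tau\|^2=\|X-\overline X_\tau\|^2\le\alpha e^{-\tau}.$$
Together with (13), this yields
$$e^{\tau/2}\|R_\tau-\overline X_\tau\|\le\sqrt{\alpha-1}+o(1), \tag{18}$$
where the $o(1)$ term vanishes as $\tau\to\infty$ and does not depend on the scheme.

Fix $L$. By Lemma 2 there is an $a_0$, independent of the scheme, such that each length-$L$ block in $[a_0,\tau_T)$ has $\mathbb E_1N\ge L/\Lambda(\alpha)-2$. By (8), $\mathrm{Spk}\ge\sum_t\mathbb P_1(Z_t\ne0)$. Summing over disjoint blocks gives
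$$\liminf_{\epsilon\to0}\frac{N^\star(\epsilon)}{\log(1/\epsilon)}\ge\frac1{\Lambda(\alpha)}-\frac2L.$$
Let $L\to\infty$. □

The inequalities (16) also show that (1) is necessary. If $\operatorname{mmse}(\bar v)\ge\delta\bar v$ for some $\bar v>0$, then $v_0\ge\mathbb EX^2/\delta\ge\bar v$. Induction gives $v_t\ge\bar v$ for all $t$, so $\mathrm{Err}\ge\delta\bar v$.

### A.4 PROOF OF THE UPPER BOUND

Fix $\theta>0$ and put $n(u)=\lfloor|u|/\theta\rfloor$. For i.i.d. $\xi_k$, consider the chain
$$U_k=e^{\Delta/2}V_{k-1}+\sqrt{e^\Delta-1}\,\xi_k,\qquad V_k=U_k-\theta\operatorname{sign}(U_k)\,n(U_k)\in(-\theta,\theta). \tag{19}$$

**Lemma 3 (Integrate-and-fire chain).** *For each $\Delta>0$, the chain converges to a stationary law geometrically in total variation, uniformly in $V_0$. Under that law, as $\Delta\to0$,*
$$\frac{\mathbb E\,n(U)}\Delta\to\frac1{\varphi(\theta^2)},\qquad 1+\mathbb EV^2\to\frac{\theta^2}{\varphi(\theta^2)}.$$

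*Proof.* The transition density on $(-\theta,\theta)$ is bounded below uniformly in the starting point. Doeblin's condition gives the first claim.

The variable $U_k$ is the diffusion $O$ run for time $\Delta$ from $V_{k-1}$. Stationarity and (11) therefore give
$$\mathbb E[\psi(U_k)-\psi(V_k)]=\Delta,\qquad \mathbb E[U_k^2-V_k^2]=(e^\Delta-1)(1+\mathbb EV^2).$$
Both integrands vanish unless $|U_k|\ge\theta$. By Gaussian tails, the event $|U_k|>\theta+\Delta^{1/3}$ contributes $o(\Delta)$ to both expectations and to $\mathbb E\,n(U_k)$. On the rest of $\{|U_k|\ge\theta\}$ we have $n(U_k)=1$, $|U_k|=\theta+o(1)$ and $V_k=o(1)$. The two left sides are thus
$$\big(\varphi(\theta^2)+o(1)\big)\,\mathbb E\,n(U)+o(\Delta)\qquad\text{and}\qquad\big(\theta^2+o(1)\big)\,\mathbb E\,n(U)+o(\Delta).$$
Both limits follow. □

*Proof of the upper bound in Theorem 3.1.* By Proposition A.1 it suffices to build a scalar scheme.

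*Parameters.* Take $\alpha'\in(1,\alpha)$ close to $\alpha$ and set $\theta^2=\alpha'\Lambda(\alpha')$, so that $\varphi(\theta^2)=\Lambda(\alpha')$. By Lemma 3 we can fix $\Delta>0$, $\eta_0>0$ and $k_0\ge1$ such that, from any initial state and for all $k\ge k_0$,
$$1+\mathbb EV_k^2\le(1-3\eta_0)\,\alpha e^{-\Delta},\qquad \mathbb E\,n(U_k)\le\frac{(1+\eta/3)\Delta}{\Lambda(\alpha)}. \tag{20}$$
The level $w_0$ will be a small constant. Constants $C$ below do not depend on $w_0$, $k$ or $\epsilon$. The $O(\cdot)$ terms may depend on $w_0$.

First run the neuron of Section 3.2 with unlimited timesteps per stage. Let $\hat X_k$ be its value after stage $k$, with $\hat X_{-1}=0$. For an awake neuron, set
$$U_k=\frac{R(w_k)-\hat X_{k-1}}{\sqrt{w_k}},\qquad V_k=\frac{R(w_k)-\hat X_k}{\sqrt{w_k}}.$$
It emits $n(U_k)$ spikes in stage $k$. After its waking stage it follows (19), with $\xi_k$ the normalized increment $\beta(w_k)-\beta(w_{k-1})$. Its error is
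$$X-\hat X_k=\sqrt{w_k}\,V_k-\beta(w_k). \tag{21}$$

*Decoupling the initial state.* Given $X\ne0$ and $\beta$, the law of $R(w_0)$ is $\nu$ shifted by $\beta(w_0)$. Translation is continuous in $L^1$. A maximal coupling therefore provides, under $\mathbb P_1$, a variable $X'\sim\nu$ independent of $\beta$ such that $\mathbb P_1(X'\ne R(w_0))\to0$ as $w_0\to0$.

Let $(U_k',V_k')$ be the chain started from $U_0'=X'/\sqrt{w_0}$ and driven by the same $\xi_k$. Under $\mathbb P_1$ it satisfies (20), and $V_k'$ is independent of $\beta(w_k)$.

Call the neuron *regular* if $X\ne0$, it wakes at stage $0$, and $X'=R(w_0)$. Call it *irregular* if it wakes at some stage but is not regular. Gaussian tails and the bounded density of $\nu$ give
$$\mathbb P\big(X=0,\ |R(w_k)|>d_k\sqrt{w_k}\big)\le2w_k^2,\qquad \mathbb P\big(X\ne0,\ |R(w_k)|\le d_k\sqrt{w_k}\big)\le Cd_k\sqrt{w_k}. \tag{22}$$
Summing the first bound over $k$ and using the second at $k=0$, the probability $p$ of being irregular tends to zero with $w_0$.

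*Error.* There are three contributions to $\mathbb E(X-\hat X_k)^2$.

- Regular neurons contribute at most $\rho w_k(1+\mathbb E_1V_k'^2)$, by (21) and independence.
- Awake irregular neurons contribute at most $C\sqrt p\,w_k$, by (21), $|V_k|<\theta$ and Cauchy–Schwarz.
- A sleeping neuron has error $|X|\le d_k\sqrt{w_k}+|\beta(w_k)|$. By (22) and Cauchy–Schwarz, sleeping neurons contribute at most $Cd_k^{5/2}w_k^{1/4}\cdot w_k$.

For small $w_0$, (20) and $\rho\alpha=\delta$ thus give
$$\mathbb E(X-\hat X_k)^2\le(1-2\eta_0)\,\delta w_{k+1}\qquad(k\ge k_0). \tag{23}$$

*Spikes.* Stop after the first stage $K$ with $\delta w_{K+1}\le\epsilon$, so that $K=\Delta^{-1}\log(1/\epsilon)+O(1)$.

Stage $0$ has $O(1)$ expected spikes. A neuron that wakes at stage $k\ge1$ emits at most $C(d_k+|\xi_k|)$ spikes in that stage. By (22) and Cauchy–Schwarz, these waking bursts have expected total $O(1)$ over all $k$.

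A neuron that is already awake emits at most $C(1+|\xi_k|)$ spikes in stage $k$. Irregular neurons therefore add at most $C\sqrt p$ per stage, and regular neurons add at most $\rho\,\mathbb E_1n(U_k')$. For small $w_0$, the expected total is at most
$$\rho\,(1+2\eta/3)\,\frac{\log(1/\epsilon)}{\Lambda(\alpha)}+O(1). \tag{24}$$

*Timesteps.* Now fix $w_0$ and allow only $J=O(\sqrt{\log(1/\epsilon)})$ timesteps per stage. The variables $X$ and $\xi_k$ are sub-Gaussian, and $d_K=O(\sqrt{\log(1/\epsilon)})$. With a large enough constant in $J$, the bounds above show that this cap changes the run with probability at most $\epsilon^4$.

The capped values satisfy $|\hat X_k|\le J\theta\sum_j\sqrt{w_j}=O(J)$. By Cauchy–Schwarz, the cap adds $O(J^2\epsilon^2)=o(\epsilon)$ to each mean squared error. It adds $o(1)$ expected spikes. Since $\sigma^2=o(\epsilon)$ and $\delta w_{K+1}\ge e^{-\Delta}\epsilon$, (23) gives, for small $\epsilon$,
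$$\sigma^2+\delta^{-1}\,\mathbb E(X-\hat X_k)^2\le w_{k+1}\qquad(k_0\le k\le K).$$
The variable $\hat X_k$ is a sum of spikes already sent. By (7), stage $k+1$ may therefore read $R(w_{k+1})$ whenever $k\ge k_0$. The case $k=K$ gives $\mathrm{Err}\le\epsilon$.

*Start-up.* It remains to make the levels $w_0,\dots,w_{k_0}$ available before stage $0$. Let $\bar v=1+\mathbb EX^2/\delta$, which is available initially when $\sigma\le1$. By (1) and continuity, there is an $\eta_1>0$ with $\operatorname{mmse}(v)\le(1-3\eta_1)\delta v$ on $[w_{k_0},\bar v]$.

At an available level $v$ in this interval, truncate $\mathbb E[X\mid R(v)]$ and round it to a finite uniform grid through zero, so that its mean squared error is at most $(1-2\eta_1)\delta v$. Send the result by a rate code, one grid step per spike. Once $\sigma^2\le\eta_1w_{k_0}$, this makes the level $(1-\eta_1)v$ available.

The level $w_{k_0}$ is reached after a number of timesteps that does not depend on $\epsilon$. The start-up thus adds $O(1)$ to (24). Dividing by $\rho$ gives the stated bound on $\mathrm{Spk}$. The scheme is binary and has $(K+1)J+O(1)=O(\log^{3/2}(1/\epsilon))$ timesteps. □

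### A.5 COMPARISON WITH LAYERED NETWORKS

*Proof of Theorem 3.2.* Fix $\alpha''>\alpha$. By (16), (F2) and monotonicity, there is a $v'>0$ such that
$$v_{t+1}\ge\operatorname{mmse}_\nu(v_t)/\alpha\ge\min(v_t,v')/\alpha''.$$
Since $v_T\le2\epsilon/\rho$, this forces $T\ge\log(1/\epsilon)/\log\alpha''-O(1)$. Letting $\alpha''\downarrow\alpha$ proves the first assertion.

Let $S$ be the exit time of $O$ from $(-\theta,\theta)$, where $\theta^2=\alpha\Lambda$. By (11), $\mathbb ES=\varphi(\theta^2)=\Lambda$, and $e^{-\tau}(1+O_\tau^2)$ is a martingale. Optional stopping and Jensen's inequality give
$$e^{-\Lambda}\le\mathbb Ee^{-S}=\frac1{1+\alpha\Lambda}.$$
Hence $\alpha\le(e^\Lambda-1)/\Lambda<e^\Lambda$.

As $\alpha\downarrow1$, inserting $\varphi(w)=w-w^2/6+O(w^3)$ in (4) gives $\Lambda\sim6(\alpha-1)$. As $w\to\infty$, splitting the integral in (3) at $x=1-1/w$ gives $\varphi(w)=\log w+O(1)$. Thus $\Lambda=\log\alpha+\log\Lambda+O(1)$, which implies the last assertion. □

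### A.6 LEARNED WEIGHTS

*Proof of Theorem 3.3.* A network with free steps is still of the form (2), so (17) and (18) hold. What changes is the form of $\overline X_\tau$.

By (9), (10) and induction, each free output is a deterministic linear combination of earlier counted spikes, available values of $R$, and seed coordinates. On a block $[a,a+L)$ we can therefore write
$$\overline X_\tau=\widetilde X_\tau+\ell_\tau,\qquad \ell_\tau=\int_{e^a}^{e^\tau}g_\tau(\lambda)\,dY(\lambda).$$
Here $\widetilde X$ is a tracker whose spikes are the counted ones. Each $g_\tau$ is a deterministic step function, and it changes only finitely often with $\tau$. Put $\gamma_\tau^2=\int g_\tau^2$. We consider two cases.

*Case 1: given $X=0$, a counted spike occurs in the block with probability at least $1/2$.* The block then contributes at least $(1-\rho)/(2\rho)\ge1/(4\rho)$ to $\mathrm{Spk}$.

*Case 2: that probability is below $1/2$.* Given $X=0$, the process $Y$ is a Brownian motion. So $\ell_\tau\sim\mathcal N(0,\gamma_\tau^2)$ is independent of $\mathcal F_a$. Without a spike, $\overline X_\tau=F_\tau+\ell_\tau$, where $F_\tau$ is $\mathcal F_a$-measurable.

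The event $|F_\tau+\ell_\tau|<0.3\gamma_\tau$ has conditional probability at most $0.6/\sqrt{2\pi}<1/4$. Hence, given $X=0$, we have $|\overline X_\tau|\ge0.3\gamma_\tau$ with probability at least $1/4$. From (17),
$$\tfrac12\cdot\tfrac14\cdot0.09\,\gamma_\tau^2\le\delta e^{-\tau},\qquad\text{so}\qquad\gamma_\tau^2\le100\,\delta e^{-\tau}.$$

Under $\mathbb P_1$, the difference $\ell_\tau-R_a\int g_\tau$ is the sum of two independent centered terms. One is a Wiener integral of variance $\gamma_\tau^2$, and the other is $(X-R_a)\int g_\tau$. By Cauchy–Schwarz,
$$\Big\|\ell_\tau-R_a\int g_\tau\Big\|^2\le\gamma_\tau^2+e^{-a}(e^\tau-e^a)\gamma_\tau^2\le100\,\delta e^Le^{-\tau}.$$
The process $X^\sharp_\tau:=\widetilde X_\tau+R_a\int g_\tau$ is a tracker with the same spikes as $\widetilde X$. By (18),
$$e^{\tau/2}\|R_\tau-X^\sharp_\tau\|\le\sqrt{\alpha-1}+10\sqrt{\delta e^L}+o(1)=\sqrt{\alpha_L-1}+o(1).$$
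By Lemma 2, the block contributes at least $L/\Lambda(\alpha_L)-1-o(1)$ to $\mathrm{Spk}$.

Summing over blocks as in Appendix A.3 proves (6).

For the last assertion, $L=\frac12\log(1/\rho)$ gives $\delta e^L=\alpha\sqrt\rho$, so $\alpha_L/\alpha\to1$. Continuity of $\Lambda$ and Theorem 3.2 then give $\Lambda(\alpha_L)/\Lambda(\alpha)\to1$ and $\Lambda(\alpha)=O(\log\alpha)=o(L)$. Finally, $1/(4\rho L)\to\infty$. □
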